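# A Logic of Gaining Expertise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Singleton's logic of expertise, a single source has a fixed expertise set, closed under complements and arbitrary intersections. We add an operator saying that a formula holds after some enlargement of this set, and ask whether the resulting logic is decidable. The answer depends on how many states are allowed. For a fixed infinite cardinal $\theta$, validity over models with at most $\theta$ states is decidable if and only if $\theta<\aleph_{\omega_\omega}$. Validity over finite models is also decidable. Validity over all models is not arithmetical, and there is a formula which is satisfiable exactly when a weakly inaccessible cardinal exists. These results come from translations in both directions between the logic and the first-order theory of cardinals with addition and cofinality. In contrast, the logic of only losing expertise is decidable over all models.

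## 1 Introduction

The expertise of a source can grow. Someone assessing a source may therefore ask what it could become an expert on, and which of its false reports would be ruled out by further training.

Singleton [14] gives a modal logic of expertise and soundness, connects it with S5, and axiomatises it. Singleton and Booth [16,17] consider several sources and weaker closure conditions. Dynamic operators are suggested in [14], and the effect of learning to decide one *given* formula has been studied both for expertise [15] and for questions [18]. In this paper we quantify over *all* the ways in which the source could gain expertise. Can the logic still be decided, or at least axiomatised?

Related quantifiers give little warning of the answer. For one S5 agent, quantifiers over announcements [2] or over refinements up to bisimulation [8] add no expressive power. Propositional quantifiers give a decidable logic for one agent [6], and the complexity of full second-order logic for two [1]. Closest in motivation are Liang and Wáng [11], who quantify over gains and losses of skills, where the model specifies what each skill can distinguish. Quantifying over expertise sets behaves differently. Since expertise refers to all states at once, the new operator can compare cardinalities and even detect cofinalities. To our knowledge this operator has not been studied before.

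**Contribution and paper outline.** Section 2 introduces the logic. Section 3 connects it with the arithmetic of cardinals. Our main result, in Section 4, is that validity over models with at most $\theta$ states, for fixed infinite $\theta$, is decidable exactly when $\theta<\aleph_{\omega_\omega}$. Section 5 compares gaining expertise with losing it. Throughout there is a single source, and we work in ZFC.

## 2 Gaining Expertise

We begin with the kind of statement we wish to express.

**Example 1.** A trainee doctor cannot yet tell whether a patient has an infection ($p$), nor whether they have a bacterial infection ($q$). The trainee could become an expert on $p$ without becoming an expert on $q$. After any such training, reporting $q$ of a healthy patient would be unsound. For a patient with a viral infection, the false report $q$ could remain sound.

### 2.1 Syntax

The language $\mathcal L^+$ is given by
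$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid \mathsf E\varphi\mid \mathsf S\varphi\mid \mathsf A\varphi\mid\Diamond\varphi,$$
where $p$ ranges over a countably infinite set of variables. The operators $\mathsf E$ (expertise), $\mathsf S$ (soundness) and $\mathsf A$ (truth in all states) are those of [14]. We read $\Diamond\varphi$ as "the source could gain expertise so that $\varphi$". Put $\Box=\neg\Diamond\neg$ and $\hat{\mathsf A}=\neg\mathsf A\neg$. The *depth* of a formula is the nesting depth of $\Diamond$.

### 2.2 Semantics

An *expertise set* on a non-empty set $X$ is a family $P\subseteq2^X$ which contains $X$ and is closed under complements and arbitrary intersections. A *model* $M=(X,P,v)$ adds a valuation $v$.

**Definition 1.** Variables and Boolean connectives are interpreted as usual. With $\|\varphi\|_M$ the truth set of $\varphi$,

- $M,x\models\mathsf E\varphi$ iff $\|\varphi\|_M\in P$;
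- $M,x\models\mathsf S\varphi$ iff $x$ lies in every member of $P$ which includes $\|\varphi\|_M$;
- $M,x\models\mathsf A\varphi$ iff $\|\varphi\|_M=X$;
- $M,x\models\Diamond\varphi$ iff $(X,P',v),x\models\varphi$ for some expertise set $P'\supseteq P$.

By [14, Lemma 1], the expertise sets correspond bijectively to the partitions of $X$, with $P$ consisting of the unions of cells. Thus $\mathsf S\varphi$ holds at $x$ iff $\varphi$ holds somewhere in the cell of $x$, and $\Diamond$ ranges over refinements of the partition. Also $\mathsf E\varphi$ is equivalent to $\mathsf A(\mathsf S\varphi\to\varphi)$, so we omit $\mathsf E$ from inductions.

**Example 2.** To formalise Example 1, let $X=\{x,y,z\}$, $v(p)=\{y,z\}$, $v(q)=\{z\}$ and $P=\{\emptyset,X\}$. The refinement with cells $\{x\}$ and $\{y,z\}$ shows that $\Diamond(\mathsf Ep\wedge\neg\mathsf Eq\wedge\mathsf Sq)$ holds at $y$. At the healthy state $x$ we have $\Box(\mathsf Ep\to\neg\mathsf Sq)$.

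## 3 Connection with Cardinal Arithmetic

For an infinite cardinal $\theta$, let $\mathfrak C_\theta$ be the set of cardinals $\le\theta$ with the operations $+$ and $\operatorname{cf}$. We put $\operatorname{cf}n=0$ for finite $n$. The order and the set of finite cardinals are definable in $\mathfrak C_\theta$.

We use two standard facts [10]. For infinite $\kappa$, the cofinality $\operatorname{cf}\kappa$ is the least $\mu$ such that $\kappa$ is a sum of $\mu$ smaller cardinals. If a sum of $\nu$ non-zero cardinals is infinite, it equals the maximum of $\nu$ and their supremum.

**Theorem 1.**

1. *From a first-order sentence $\sigma$ in $+$ and $\operatorname{cf}$ one can compute $\sigma^\flat\in\mathcal L^+$ which has a model with exactly $\theta$ states iff $\theta$ is infinite and $\mathfrak C_\theta\models\sigma$.*
2. *From $\varphi\in\mathcal L^+$ one can compute a first-order formula $\varphi^\sharp(z)$ such that, for all infinite $\theta$ and all $\kappa\le\theta$, we have $\mathfrak C_\theta\models\varphi^\sharp(\kappa)$ iff $\varphi$ has a model with exactly $\kappa$ states.*

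Here a model of a formula is one in which it holds at some state.

### 3.1 From Arithmetic to Expertise

We control refinements by requiring every cell to contain a marked state. A cell with only one marked state then cannot be split. For propositional formulas $e,a,b,c$, define
$$\begin{aligned}
\mathrm{one}(e,b)&=\Box(\mathsf{AS}e\to\mathsf Sb),\\
\mathrm{le}(e,a,b)&=\Diamond\big(\neg\mathsf Sa\wedge\mathsf{AS}(e\vee a)\wedge\mathsf A((a\wedge\neg\mathsf Se)\to\mathrm{one}(e\vee a,b))\big),\\
\mathrm{div}(e,a,b,c)&=\Diamond\big(\neg\mathsf S(a\vee b\vee c)\wedge\mathsf{AS}(e\vee c)\\
&\qquad\wedge\mathsf A((c\wedge\neg\mathsf Se)\to(\mathrm{one}(e\vee c,b)\wedge\neg\mathrm{le}(e\vee c,b,a)))\big).
\end{aligned}$$
Write $D(\kappa,\lambda,\mu)$ if there are cardinals $\kappa_i<\lambda_i$, for $i<\mu$, with $\sum_i\kappa_i=\kappa$ and $\sum_i\lambda_i=\lambda$.

**Lemma 1.** *Suppose $e,a,b,c$ have pairwise disjoint truth sets and every cell contains an $e$-state. Let $x$ be an $e$-state with cell $Y$, and write $\#a$ for the number of $a$-states in $Y$.*

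1. *$\mathrm{one}(e,b)$ holds at $x$ iff $\#e=1$ and $\#b\ge1$.*
2. *If $\#e=1$, then $\mathrm{le}(e,a,b)$ holds at $x$ iff $\#a\le\#b$.*
3. *If $\#e=1$, then $\mathrm{div}(e,a,b,c)$ holds at $x$ iff $D(\#a,\#b,\#c)$.*

*Proof.* (1) If $\#e=1$, no refinement satisfying $\mathsf{AS}e$ splits $Y$, which gives one direction. For the other, the trivial refinement shows $\#b\ge1$. If $\#e>1$, splitting off $\{x\}$ would preserve $\mathsf{AS}e$ and falsify $\mathsf Sb$ at $x$.

(2) Given an injection $f$ from the $a$-states of $Y$ to its $b$-states, split off each pair $\{y,f(y)\}$ and change nothing else. By (1), this refinement is a witness. Conversely, in any witness, each $a$-state of $Y$ is separated from $x$, and so satisfies $\neg\mathsf Se$. By (1), its new cell contains a $b$-state and no other $a$-state. Hence $\#a\le\#b$.

(3) In a witness, all the $a$-, $b$- and $c$-states of $Y$ lie in parts not containing $x$. Each such part contains a $c$-state, and by (1) exactly one. By (2), it has fewer $a$-states than $b$-states. This gives $D(\#a,\#b,\#c)$. Conversely, given the $\kappa_i$ and $\lambda_i$, distribute all the $a$- and $b$-states of $Y$ so that its $i$-th $c$-state receives $\kappa_i$ and $\lambda_i$ of them respectively. Split off these groups and change nothing else. Since $\lambda_i\ge1$, parts (1) and (2) show that this is a witness. ∎

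*Proof (Theorem 1, part 1).* A cardinal $\kappa$ is infinite iff $\kappa+\kappa=\kappa\ne0$, and in that case $\operatorname{cf}\kappa$ is the least $\mu$ with $D(\kappa,\kappa,\mu)$. By introducing variables for terms and for copies of variables, we can therefore write $\sigma$ as $Q_1x_1\dots Q_mx_m\,\delta$, where $m\ge2$ and $\delta$ is a Boolean combination of atoms
$$\sum_{i\in I}x_i\le\sum_{j\in J}x_j\quad(I\cap J=\emptyset),\qquad D(x_i,x_j,x_k)\quad(i,j,k\text{ distinct}).$$

Take propositional variables $h,d_1,\dots,d_m,p_1,\dots,p_m$. Let $\mathrm{init}$ be the conjunction of:

- $h$, and the statement that exactly one of these variables holds at each state;
- $\mathsf{AS}q$, for each of these variables $q$;
- $\mathsf A\big(q\to\Box(\hat{\mathsf A}(q\wedge\mathsf Sp_1)\to\mathsf Sp_1)\big)$, for $q\in\{h,d_1,\dots,d_m\}$;
- $\mathrm{le}(h,p_i,p_j)$, for $i\ne j$;
- $\mathrm{le}(h,p_1\vee d_1,p_2)$.

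Given the first two items, the third says that there is just one $q$-state. Indeed, if there were two, we could isolate one and leave the other with a $p_1$-state. Since every cell contains the unique $h$-state, there is just one cell. By Lemma 1, the last two items then say that each $p_i$ holds at the same infinite number $\theta$ of states. Thus $\mathrm{init}$ has no finite models and, as far as its variables are concerned, exactly one model of each infinite size $\theta$ up to isomorphism.

The value of $x_i$ will be the number of $p_i$-states in the cell of the $h$-state, which we call the *main cell*. Put
$$\mathrm{stage}_i=\mathsf{AS}(h\vee d_1\vee\dots\vee d_i)\wedge\bigwedge_{j\le i}\mathsf A(\mathsf Sd_j\to(p_j\vee d_j)).$$
This says that besides the main cell there are exactly $i$ cells, the $j$-th consisting of the $d_j$-state and some $p_j$-states. A refinement from $\mathrm{stage}_{i-1}$ to $\mathrm{stage}_i$ therefore removes the $d_i$-state and an arbitrary set of $p_i$-states from the main cell, and does nothing else. It gives $x_i$ an arbitrary value $\le\theta$ and preserves the other values.

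Let $e=h\vee d_1\vee\dots\vee d_m$. At $\mathrm{stage}_m$, every cell has exactly one $e$-state. Obtain $\psi_m$ from $\delta$ by replacing its atoms with $\mathrm{le}(e,\bigvee_Ip_i,\bigvee_Jp_j)$ and $\mathrm{div}(e,p_i,p_j,p_k)$. Put
$$\psi_{i-1}=\begin{cases}\Diamond(\mathrm{stage}_i\wedge\psi_i)&\text{if }Q_i=\exists,\\ \Box(\mathrm{stage}_i\to\psi_i)&\text{if }Q_i=\forall.\end{cases}$$
By Lemma 1 and downward induction, $\psi_i$ holds at the $h$-state at $\mathrm{stage}_i$ iff the values of $x_1,\dots,x_i$ satisfy $Q_{i+1}x_{i+1}\dots Q_mx_m\,\delta$ in $\mathfrak C_\theta$. Take $\sigma^\flat=\mathrm{init}\wedge\psi_0$. ∎

### 3.2 From Expertise to Arithmetic

For finite models, the method below resembles the use of Presburger arithmetic for spatial logics with iteration [3]. Infinite sums are what bring in cofinality.

Fix finitely many variables, and let $C$ be the set of truth assignments to them. We call these *colours*, so each state has a colour. Define finite sets of *kinds* and *summaries*, and numbers $N_k$, by recursion:

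- A $0$-kind is a non-empty set of colours, and $N_0=1$.
- A $k$-summary is a function from the $k$-kinds to $\{0,\dots,N_k\}$.
- A $(k+1)$-kind is a pair $(B,\Sigma)$ of a non-empty set of colours and a set of $k$-summaries.
- $N_{k+1}$ is $N_k$ times the number of $k$-summaries.

The $0$-kind of a non-empty set $Y$ of states is its set of colours. The $k$-summary of a partition gives the number of parts of each $k$-kind, truncated at $N_k$. The $(k+1)$-kind of $Y$ consists of its set of colours and the set of $k$-summaries of its partitions. Some kinds may belong to no set; we never need to know which.

The *$k$-description* of $(M,x)$ is the triple $(i,\tau,s)$ of the colour of $x$, the $k$-kind of its cell, and the $k$-summary of the partition of $M$.

**Lemma 2.** *If $\varphi$ is in the fixed variables and has depth at most $k$, its truth value at $(M,x)$ can be computed from $\varphi$ and the $k$-description of $(M,x)$.*

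*Proof.* We use induction on $k$, and within that on $\varphi$. Variables and Boolean connectives are clear. For $\mathsf S$, inspect the triples $(i',\tau,s)$ with $i'$ a colour of $\tau$. For $\mathsf A$, inspect the triples $(i',\tau',s)$ with $s(\tau')\ge1$ and $i'$ a colour of $\tau'$.

For $\Diamond$, it suffices to compute, from a $(k+1)$-description $(i,\tau,s)$, the set of $k$-descriptions of the refinements. A refinement labels each cell of kind $\rho=(B,\Sigma)$ with the summary $t\in\Sigma$ of the partition induced on it, and every such labelling arises. Let $n(\rho,t)$ be the number of cells with kind $\rho$ and label $t$, truncated at $N_k$.

If there are $\nu$ cells of kind $\rho$, a function $n(\rho,\cdot):\Sigma\to\{0,\dots,N_k\}$ arises iff either its values sum to $\nu$, or they sum to at most $\nu$ and one of them is $N_k$. The sum is at most $N_{k+1}$, with equality only if all values are $N_k$. The condition is therefore unchanged when $\nu$ is replaced by $s(\rho)$, so we can list the possible functions $n$. The $k$-summary of the refinement is the truncation of $\sum_{\rho,t}n(\rho,t)\,t$.

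Given $n$, the cell of $x$ can receive any label $t$ with $n(\tau,t)\ge1$. The new cell of $x$ can then have any $k$-kind $\tau'$ such that $t(\tau')\ge1$ and $i$ is a colour of $\tau'$. To see this, take a partition of the old cell with summary $t$, and exchange $x$ with a state of colour $i$ in a part of kind $\tau'$. There are no other possibilities. ∎

It remains to define the kinds arithmetically. A subset of $\mathbb N^n$ is *semilinear* if it is a finite union of sets $b+\langle G\rangle$, where $\langle G\rangle$ is the additive monoid generated by a finite set $G$. The semilinear sets are, effectively, those definable in $(\mathbb N,+)$ [7].

The monoid generated by a semilinear set is effectively semilinear. Indeed, $b+\langle G\rangle$ generates $\{0\}\cup(b+\langle G\cup\{b\}\rangle)$, and a finite union generates the sum of the monoids generated by its members.

**Lemma 3.** *From a first-order formula $\psi(\bar x,\bar y)$ one can compute finitely many semilinear sets $L_j$ and formulas $\chi_j(\bar y)$ such that, in every $\mathfrak C_\theta$, for finite cardinals $\bar x$ and infinite cardinals $\bar y$,*
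$$\psi(\bar x,\bar y)\iff\bigvee_j\big(\bar x\in L_j\wedge\chi_j(\bar y)\big).$$

*Proof.* We may assume that the atoms have the forms $x=y$, $x+y=z$ and $\operatorname{cf}x=y$. Use induction on $\psi$, for all divisions of its variables into finite and infinite ones. An atom involving both sorts is either false or equivalent to an equality between infinite variables. Disjunctions of the displayed form are effectively closed under Boolean operations. An existential quantifier splits into one over finite cardinals and one over infinite cardinals. Each distributes over the disjunction and affects only one conjunct. ∎

Call a class $K$ of $C$-indexed vectors of cardinals *definable* if one formula defines its restriction to $\mathfrak C_\theta$ for every infinite $\theta$. Sums and inequalities of vectors are taken coordinatewise, and the *support* of a vector is its set of non-zero coordinates. Definable classes are effectively closed under Boolean operations and under $K+K'=\{w+w':w\in K,\ w'\in K'\}$. Let $K^*$ be the class of sums of arbitrary families from $K$, including empty and infinite families.

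**Lemma 4.** *If $K$ is definable then so is $K^*$, effectively.*

*Proof.* It suffices to treat, for each partition $C=F\cup I$, the vectors $u$ which are finite on $F$ and infinite on $I$. Call $i\in I$ *fillable* if some family from $K$ has a sum which is at most $u$, is zero on $F$, and has $i$-th coordinate $u_i$.

We first show that this is a definable condition on $u$. Write $\kappa=u_i$. For $i\in J\subseteq I$, let $K_J$ be the set of $w\in K$ with $w\le u$ and support $J$, and put $\mu_J=\min_{j\in J}u_j$. We claim that $i$ is fillable iff, for some such $J$, one of the following holds:

- (a) some $w\in K_J$ has $w_i=\kappa$;
- (b) $K_J\ne\emptyset$ and $\mu_J=\kappa$;
- (c) $\operatorname{cf}\kappa\le\mu_J$, and for each $\lambda<\kappa$ some $w\in K_J$ has $w_i>\lambda$.

Suppose a family fills $i$. There are finitely many supports, so its members with some one support $J\ni i$ already fill $i$. Let there be $\nu$ of them. Each contributes to every coordinate in $J$, so $\nu\le\mu_J\le\kappa$. If $\nu=\kappa$, we have (b). Otherwise their $i$-th coordinates have supremum $\kappa$. If this is attained, we have (a). If not, $\kappa$ is a sum of $\nu$ smaller cardinals, and we have (c).

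Conversely, for (a) take the single vector $w$, and for (b) take $\kappa$ copies of a member of $K_J$. If (c) holds and $\kappa$ is a successor cardinal, then (a) holds. Otherwise take $\operatorname{cf}\kappa$ members of $K_J$ whose $i$-th coordinates have supremum $\kappa$. In each case there are at most $\mu_J$ summands, so coordinate $j\in J$ of the sum is at most $\mu_J\cdot u_j=u_j$. This proves the claim.

Now put
$$L_u=\{w|_F: w\in K,\ w\text{ is finite on }F,\ w|_I\le u|_I\}.$$
We show that $u\in K^*$ iff there is a sum $s\le u$ of at most $|I|$ members of $K$ such that

- (i) $s_i=u_i$ for every non-fillable $i\in I$, and
- (ii) $u|_F-s|_F$ lies in the monoid generated by $L_u$.

Suppose a family from $K$ sums to $u$. Only finitely many of its members are non-zero on $F$. If $i$ is not fillable, the other members contribute less than $u_i$ to coordinate $i$, so one of these finitely many has $i$-th coordinate $u_i$. Choose one for each non-fillable $i$, and let $s$ be the sum of the chosen members, each counted once. The rest of the finitely many give (ii).

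Conversely, combine the summands of $s$, finitely many members of $K$ witnessing (ii), and a filling family for each fillable coordinate. The total agrees with $u$ on $F$. At $i\in I$ it is a finite sum of cardinals $\le u_i$, one of which is $u_i$. So the total is $u$.

Finally, by Lemma 3, $L_u$ is the union of those $L_j$ for which $\chi_j(u|_I)$ holds, for computable finite lists of semilinear sets $L_j$ and formulas $\chi_j$. There are finitely many possible unions, and each generates an effectively semilinear monoid. Hence (ii) is definable by cases. ∎

*Proof (Theorem 1, part 2).* Use the colours for the variables of $\varphi$. The *profile* of a set of states is the vector giving its number of states of each colour. The kind of a set depends only on its profile. Let $K_\tau$ be the class of profiles of sets of kind $\tau$.

We show by induction on $k$ that these classes are effectively definable. This is clear for $k=0$. The profiles of sets having a partition with $k$-summary $s$ form the class
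$$U_s=\sum_\tau\underbrace{(K_\tau+\dots+K_\tau)}_{s(\tau)\text{ terms}}\ +\sum_{\tau:\ s(\tau)=N_k}K_\tau^*,$$
where an empty sum is $\{0\}$. This is definable by Lemma 4. The class $K_{(B,\Sigma)}$ consists of the vectors with support $B$ which lie in $U_s$ for exactly the summaries $s\in\Sigma$. This completes the induction.

Let $k$ be the depth of $\varphi$. List the triples $(i,\tau,s)$ such that $i$ is a colour of $\tau$, $s(\tau)\ge1$, and the procedure of Lemma 2 returns "true" for $\varphi$. The procedure terminates on every triple, whether or not it describes a model. Let $\varphi^\sharp(z)$ say that, for one of the listed triples, some vector in $U_s$ has coordinate sum $z$. ∎

## 4 Decidability

Theorem 1 turns our question into one about the structures $\mathfrak C_\theta$. The cardinal $\aleph_{\omega_\omega}$ is the least one below which singular cardinals have infinitely many different cofinalities, and this is where decidability is lost. By *true arithmetic* we mean the first-order theory of $(\mathbb N,+,\times)$.

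**Theorem 2.** *Fix an infinite cardinal $\theta$.*

1. *If $\theta<\aleph_{\omega_\omega}$, validity of $\mathcal L^+$-formulas over models with at most $\theta$ states is decidable. So is validity over finite models.*
2. *If $\theta\ge\aleph_{\omega_\omega}$, true arithmetic is many-one reducible to validity over models with at most $\theta$ states. It is also reducible to validity over all models.*

The algorithm in part 1 depends on $\theta$. For that part we adapt the classical analysis of ordinals modulo $\omega^\omega$ [4] to take account of cofinalities. In this section, sums, products and powers of ordinals are the ordinal operations.

Label each non-zero ordinal by its cofinality, with a separate label for successors. Let $V(\alpha)$ and $W(\alpha)$ be the labelled orders $(0,\alpha)$ and $(0,\alpha]$, with a unary predicate for each label. Only finitely many labels occur when $\alpha<\omega_\omega$.

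Write $\equiv_r$ for agreement on sentences of quantifier rank at most $r$. We use three standard facts [5,13].

- A disjoint union of two structures with decidable theories, with a predicate for each summand, has a decidable theory.
- Ordered sums preserve $\equiv_r$.
- Two labelled orders are $\equiv_{r+1}$ if each point of either can be matched by a point of the other with the same label, so that the parts to their left are $\equiv_r$ and so are the parts to their right.

**Lemma 5.** *For $1\le\alpha<\omega_\omega$, the theory of $W(\alpha)$ is decidable.*

*Proof.* Call $\alpha$ *good* if this theory is decidable. The order $W(\beta+\gamma)$ is the ordered sum of $W(\beta)$ and $W(\gamma)$. The order $W(\beta\gamma)$ is obtained from $W(\gamma)$ by replacing each successor point with a copy of $W(\beta)$, keeping the limit points and their labels. Both are interpretable in the disjoint union of $W(\beta)$ and $W(\gamma)$, the second by means of pairs. So good ordinals are closed under sums and products. Moreover, if $\beta$ is good, the theories of $W(\beta^m)$ and $V(\beta^m)$ are decidable uniformly in $m$.

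We show by induction on $n$ that all non-zero $\alpha\le\omega_n$ are good. For $n=0$, the structures are interpretable in $(\mathbb N,+)$. Assume the statement for $n$ and put $\kappa=\omega_n$. We claim that
$$V(\kappa^{2r+1}\gamma)\equiv_rV(\kappa^{2r+1}\gamma')\qquad\text{for }1\le\gamma,\gamma'\le\omega_{n+1}.\tag{$*$}$$

This is trivial for $r=0$. Assume it for $r$ and put $m=2r+1$. Take a point $\xi=\kappa^m\delta+\varepsilon$ of $V(\kappa^{m+2}\gamma)$, where $\varepsilon<\kappa^m$. If $\delta=0$, put $\xi'=\xi$. Otherwise put
$$\xi'=\kappa^m\mu+\varepsilon,\qquad\text{where }\mu=\operatorname{cf}(\kappa^m\delta).$$
Since $\xi<\omega_{n+1}$, the infinite regular cardinal $\mu$ is at most $\kappa$. Thus in both cases $\xi'<\kappa^{m+2}$, and $\xi'$ is a point of $V(\kappa^{m+2}\gamma')$.

The points $\xi$ and $\xi'$ have the same label and $\equiv_r$ left parts. This is trivial if $\delta=0$. Otherwise it holds because $V(\kappa^m\delta)\equiv_rV(\kappa^m\mu)$, the next point has label $\mu$ on both sides, and both then continue with a copy of $(0,\varepsilon]$. The right parts both have the form $V(\kappa^m\zeta)$ with $1\le\zeta\le\omega_{n+1}$, because $\varepsilon+\kappa^m=\kappa^m$. So they too are $\equiv_r$. By symmetry, $(*)$ holds for $r+1$.

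Now $\kappa^\omega\gamma=\kappa^{2r+1}(\kappa^\omega\gamma)$. For $1\le\gamma\le\omega_{n+1}$, therefore, $(*)$ gives $V(\kappa^\omega\gamma)\equiv_rV(\kappa^{2r+1})$ for every $r$. This decides the theory of $V(\kappa^\omega\gamma)$, and adding the last point shows that $\kappa^\omega\gamma$ is good. Finally, every $\alpha\le\omega_{n+1}$ can be written as
$$\kappa^\omega\gamma+\kappa^l\beta_l+\dots+\kappa\beta_1+\beta_0$$
with $\gamma\le\omega_{n+1}$, $l$ finite and all $\beta_j<\kappa$. Each non-zero term is good, and hence so is $\alpha$ if it is non-zero. ∎

With infinitely many cofinalities available, a single ordinal can store an arbitrarily long list of numbers.

**Lemma 6.** *There is one first-order interpretation of $(\mathbb N,+,\times)$ which works in $\mathfrak C_\theta$ for all $\theta\ge\aleph_{\omega_\omega}$. There is also a sentence $\mathrm{big}$ true in $\mathfrak C_\theta$ exactly when $\theta\ge\aleph_{\omega_\omega}$.*

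*Proof.* Identify each infinite cardinal $\aleph_\beta$ with its index $\beta$. The limit indices and the finite indices are definable from the order. For limit $\beta$ and finite $n$, the relation $\operatorname{cf}\beta=\omega_n$ is definable, since it says that $\operatorname{cf}\aleph_\beta=\aleph_n$.

Let $\mathrm{big}$ say that there is a limit index, and that for every finite index $n$ some limit index has cofinality $\omega_n$. This holds iff all the $\omega_n$ occur as indices, that is, iff $\theta\ge\aleph_{\omega_\omega}$.

Assume this. For an index $\alpha$ and finite $n\ge1$, put
$$g_\alpha(n)=\sup\{\beta\le\alpha:\beta\text{ is a limit and }\operatorname{cf}\beta\ge\omega_n\}.$$
Let $f_\alpha(n)=j$ if $j$ is finite and $g_\alpha(n)$ is a limit of cofinality $\omega_j$. The partial functions $f_\alpha$ are uniformly definable from $\alpha$.

We claim that any $f:\{1,\dots,N\}\to\mathbb N$ with $f(n)<n$ for all $n$ is a restriction of some $f_\alpha$. Put
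$$\gamma_{N+1}=0,\qquad\gamma_n=\gamma_{n+1}+\omega_n\cdot\omega_{f(n)},\qquad\alpha=\gamma_1<\omega_{N+1}.$$
The interval $(\gamma_n,\alpha]$ has fewer than $\aleph_n$ elements, so none has cofinality $\ge\omega_n$. The ordinals $\gamma_{n+1}+\omega_n(\xi+1)$, for $\xi<\omega_{f(n)}$, have cofinality $\omega_n$ and supremum $\gamma_n$. Hence $g_\alpha(n)=\gamma_n$, which has cofinality $\omega_{f(n)}$. This proves the claim.

For indices $\alpha,\beta$ and finite $l,m\ge1$, consider
$$\{(f_\alpha(n),f_\beta(n)):l\le n<m,\text{ both values defined}\}.$$
This is a finite binary relation on $\mathbb N$. Every finite binary relation has this form: take $l$ larger than all its entries, and list its pairs from position $l$ onwards. We can therefore quantify over finite functions on $\mathbb N$.

Now $x+y=z$ iff there is a function on $\{0,\dots,y\}$ which starts at $x$, increases by one at each step, and ends at $z$. Likewise $xy=z$ iff there is one which starts at $0$, increases by $x$ at each step, and ends at $z$. ∎

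*Proof (Theorem 2).* Let $\theta=\aleph_\alpha$ with $\alpha<\omega_\omega$. Cardinal addition is the maximum when an argument is infinite. If $\beta$ is zero or a successor, $\operatorname{cf}\aleph_\beta=\aleph_\beta$. If $\beta\le\alpha$ is a limit, $\operatorname{cf}\aleph_\beta$ is one of finitely many definable elements $\aleph_j$, determined by the label of $\beta$. So $\mathfrak C_\theta$ is interpretable in the disjoint union of $(\mathbb N,+)$, a point for $\aleph_0$, and $W(\alpha)$, the last being omitted if $\alpha=0$.

By Lemma 5, the theory of $\mathfrak C_\theta$ is decidable. By Theorem 1, $\varphi$ has a model with at most $\theta$ states iff $\mathfrak C_\theta\models\exists z\,\varphi^\sharp(z)$. For finite models, restrict $z$ to finite values. This proves part 1.

For part 2, let $\sigma'$ be the translation of an arithmetical sentence $\sigma$ given by Lemma 6. If $\sigma$ is true, $(\mathrm{big}\wedge\neg\sigma')^\flat$ has no model. If $\sigma$ is false, it has a model with $\aleph_{\omega_\omega}$ states. Its negation gives both reductions. ∎

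**Corollary 1.** *Over the class of all models:*

1. *the validities of $\mathcal L^+$ are not arithmetical, so no effective proof system is sound and complete for them;*
2. *some formula is satisfiable iff there is a weakly inaccessible cardinal;*
3. *the validities are unchanged by forcing which preserves cofinalities.*

*Proof.* Part 1 follows from Theorem 2 and Tarski's theorem on the undefinability of truth. For part 2, apply Theorem 1(1) to the sentence "there is an uncountable limit cardinal $\kappa$ with $\operatorname{cf}\kappa=\kappa$". For part 3, such forcing preserves every $\mathfrak C_\theta$, so Theorem 1(2) applies. ∎

In particular, the validities are unaffected when the continuum hypothesis is made false by adding Cohen reals. In this respect the logic differs from full second-order logic.

## 5 Losing Expertise

Let $\nabla\varphi$ hold at $x$ in $(X,P,v)$ iff $\varphi$ holds at $x$ in $(X,P',v)$ for some expertise set $P'\subseteq P$. Thus $\nabla$ ranges over the ways of merging cells.

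**Proposition 1.**

1. *With $\nabla$ in place of $\Diamond$, every satisfiable formula has a finite model of computably bounded size. Hence validity over all models is decidable.*
2. *With both $\nabla$ and $\Diamond$, validity over finite models is undecidable.*

*Proof.* (1) Fix the colours $C$ and put $T_k=2^{k|C|}$. Record the colour of the current state, the colour set of its cell, and the number of cells with each colour set, truncated at $T_k$. We show by induction that pointed models with the same record agree on formulas of $\nabla$-depth at most $k$. The cases other than $\nabla$ are as in Lemma 2.

Suppose $(M,x)$ and $(M',x')$ have the same record at level $k+1$, and take a coarsening of $M$. By merging new cells with equal colour sets, we may assume that it has at most $T_k$ cells with each colour set, without changing its record at level $k$. It then has at most $T_{k+1}$ cells.

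For each colour set $B$, either $M'$ has as many cells with colour set $B$ as $M$ does, or both have at least $T_{k+1}$. We can therefore distribute these cells of $M'$ onto the same set of new cells as in $M$, with the cell of $x'$ going where that of $x$ goes. This gives a coarsening of $M'$ with the same record at level $k$, and completes the induction.

A model can now be reduced to at most $T_k$ cells with each colour set, each having at most $|C|$ states.

(2) Work at $\mathrm{stage}_m$ in the proof of Theorem 1(1). Let $a,b,c$ be distinct variables among the $p_i$, and put $e'=c\vee d_1\vee\dots\vee d_m$. Consider, at the $h$-state,
$$\begin{aligned}\Diamond\big(&\neg\mathsf S(b\vee c)\wedge\mathsf{AS}(e\vee c)\wedge\mathsf A(a\to\mathsf Se)\\
&\wedge\mathsf A((c\wedge\neg\mathsf Se)\to\nabla(\mathsf{AS}e'\wedge\mathrm{one}(e',h)\wedge\mathrm{le}(e',a,b)\wedge\mathrm{le}(e',b,a)))\big).\end{aligned}$$
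The first line distributes the $b$- and $c$-states of the main cell among new parts, each containing a $c$-state, and leaves its $a$-states with $h$. Every cell other than that of $h$ then contains an $e'$-state.

By Lemma 1, the merge in the second line must join the current part to the cell of $h$ and to nothing else. It succeeds iff the part has exactly one $c$-state and exactly $\#a$ states satisfying $b$, where $\#$ counts in the original main cell. Since the other original cells can be left intact, the formula expresses $\#b=\#a\cdot\#c$.

Drop the last conjunct of $\mathrm{init}$. Its finite models then allow the variables $x_i$ to range over $\{0,\dots,n\}$, for any $n\ge1$. Solvability of a Diophantine equation in $\mathbb N$ can be written as an existential sentence using our linear atoms and product atoms with distinct variables, with $1$ defined as the non-zero idempotent. The translation of this sentence has a finite model iff the equation has a solution. This is undecidable [12]. ∎

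## 6 Conclusion

We extended the logic of a single source with a quantifier over gains of expertise, and related it in both directions to cardinal addition and cofinality. Validity is decidable over finite models, over countable models, and under every fixed size bound below $\aleph_{\omega_\omega}$. For every bound from $\aleph_{\omega_\omega}$ onwards, and with no bound, it admits no effective axiomatisation.

Several questions remain. Our decision procedures are not elementary as given, and we have not determined the complexity of the decidable cases. A natural axiom system for finite or countable models would also be useful. Finally, the translation into arithmetic relies on cells being refined independently of one another. With several sources the cells overlap, and a different method would be needed.
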